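# The Maximal Deviation of a Histogram Density Estimate: An Expansion Uniform in the Window Size, and Limit Laws without Undersmoothing

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Take a sample $X_1,\dots,X_n$ from a continuous d.f. $F$, with order statistics $Y_1<\dots<Y_n$ and empirical d.f. $F_n$. Fix $\alpha\in[0,1]$. For an integer $k=k_n\ge1$ put $k_+=\max(1,[\alpha k])$ and $k_-=k-k_+$. The histogram estimate of Van Ryzin (1973) is

$$f_n(x)=\frac{k/n}{Y_{A+k}-Y_A},\qquad A=A_n(x)=nF_n(x)-k_- .\tag{1.1}$$

It is defined when $1\le A\le n-k$, and then $Y_A\le x<Y_{A+k}$. All statements about $f_n$ refer to such $x$.

Liu and Van Ryzin, cited below as LVR, studied the largest relative error of $f_n$ on a compact interval where the density $f$ is positive. Their main theorem centres $f_n$ at a smoothed version of $f$. It gives a Gumbel limit, without a rate, when $f'$ is bounded and $(\log n)^5\ll k\ll n^{4/5}(\log n)^{1/5}$. To centre at $f$ itself they undersmooth.

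Results of this kind go back to Bickel and Rosenblatt (1973) for kernel estimates and Mack (1982) for nearest neighbour estimates. For kernel estimates the convergence is logarithmically slow (Hall, 1991). Power rates have been obtained from accompanying laws (Konakov and Piterbarg, 1984) and from the bootstrap (Chernozhukov, Chetverikov and Kato, 2014). These methods pass through a Gaussian process, so they need many observations in each window.

The closest non-Gaussian work concerns scan statistics and spacings. Alm (1983), Janson (1984) and Haiman (2000) give accurate approximations and bounds for one-sided scans of a Poisson process. Fang and Siegmund (2016) give rates for moving sums of independent variables when the threshold is a fixed multiple of the window length. For fixed $k$, extreme $k$-spacings are treated by Roos (1993), with rate $(\log n)^2/n$ for large spacings, and by Mijatović and Vysotsky (2016).

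We improve the theorem of LVR in three ways.

1. For every continuous $F$, we approximate the two-sided law of the deviation of $f_n$ from the local average of $F$. The sample size is fixed, and the error bound is uniform in $k\ge1$. We also find the second term of the expansion. On an interval of fixed probability, the first term has error of exact order $(k+\log(n/k))\log(n/k)/n$ when $k=o(n)$.
2. For positive Dini–Lipschitz densities and $k=o(n)$, the limit law of LVR holds if and only if $k/(\log n)^3\to\infty$.
3. For smooth positive densities whose leading bias has a unique nondegenerate maximum, we find the limit law of the deviation from $f$ itself throughout the range $1\le k=o(n)$. When $\alpha=1/2$ and the maximum is interior, a Gumbel law with new constants holds from the end of the undersmoothed range up to $k=o(n^{8/9})$. For $k\gg n^{8/9}$ the limit is normal.

We know of no earlier result giving any of these three conclusions. Section IV treats the hazard rate.

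## II. Main Results

For an interval $J$ put

$$p=P(X_1\in J),\quad L=np,\quad T=L/k,\quad \kappa=k+\log T,\quad d=(\kappa\log T)^{1/2}.$$

The local average of $F$ over the window in (1.1) is

$$\bar f_n(x)=\frac{F(Y_{A+k})-F(Y_A)}{Y_{A+k}-Y_A},$$

and we study the event

$$\Omega(s,t)=\{\,s f_n(x)/k\le \bar f_n(x)\le t f_n(x)/k\ \text{ for all }x\in J\,\}.\tag{2.1}$$

Let $\pi_j(x)=e^{-x}x^j/j!$, with $\pi_{-1}=0$. Call the levels $s,t$ *admissible* if $0\le s\le k+1-\sqrt{k+1}$ and $k-1+\sqrt{k-1}\le t\le\infty$. Define

$$\lambda_-(s)=\pi_k(s)-\pi_{k+1}(s),\qquad \lambda_+(t)=\pi_{k-1}(t)-\pi_{k-2}(t),$$

$$\Theta_-=L\lambda_-(s),\qquad\Theta_+=L\lambda_+(t),\qquad\Theta=\Theta_-+\Theta_+ .\tag{2.2}$$

The functions $\lambda_\pm$ are the clump rates familiar from the Poisson scan (Alm, 1983; Janson, 1984). With $\delta_-=k+1-s$ and $\delta_+=t-k+1$, put

$$\Delta=\Theta_-(1-\Theta_-)\delta_-^2+\Theta_+(1-\Theta_+)\delta_+^2+2\Theta_-\Theta_+\delta_-\delta_+ .$$

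**Theorem 1.** *There are absolute constants $C$ and $T_0$ with the following property. Let $F$ be continuous, let $J$ be any interval, and let $T\ge T_0$. Then for all admissible $s,t$,*

$$|P(\Omega(s,t))-e^{-\Theta}|\le C\,\frac{\kappa\log T}{L}.\tag{2.3}$$

*If also $1/T\le\Theta_\pm\le\log T$, then*

$$\Big|P(\Omega(s,t))-e^{-\Theta}\Big(1+\frac{\Delta}{2n}\Big)\Big|\le C(1+\Theta)\frac{\kappa}{L}.\tag{2.4}$$

*The order in (2.3) is attained. If $p>0$ and $\Theta_\pm\in(0,1)$ are fixed and $k/n\to0$, then $P(\Omega(s,t))-e^{-\Theta}$ is eventually positive and of exact order $\kappa(\log T)/n$.*

For the remaining results, $J=[a,b]$ is fixed, $k/n\to0$, and $F$ has a continuous positive density $f$ on a neighbourhood of $J$. Smoothness assumptions refer to that neighbourhood. The two deviation processes of LVR are

$$Q_n=\sqrt k\,\frac{f_n-f}{f},\qquad \hat Q_n=\sqrt k\,\frac{f_n-\tilde f_n}{f},$$

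where

$$\tilde f_n(x)=\frac{k/n}{F^{-1}(F(x)+k_+/n)-F^{-1}(F(x)-k_-/n)} .$$

Their norming constants are

$$a_n=(2\log T)^{1/2},\qquad b_n=a_n+\frac{\log\log T-\log\pi}{2a_n}.$$

**Theorem 2.** *Suppose that the modulus of continuity of $f$ satisfies $\omega(u)=o(1/\log(1/u))$ as $u\downarrow0$. If $(\log n)^3/k\to\rho\in[0,\infty]$, then*

$$P\{a_n(\sup_J|\hat Q_n|-b_n)\le y\}\to\exp\{-2e^{-y}\cosh(\tfrac43\sqrt{2\rho})\},\tag{2.5}$$

*where the limit is $0$ if $\rho=\infty$. In particular, the limit is $\exp(-2e^{-y})$ if and only if $k/(\log n)^3\to\infty$.*

Let $r=2$ if $\alpha=1/2$, and $r=1$ otherwise. Theorem 1 gives a band for $f$ with no lower bound on $k$.

**Corollary.** *Let $f$ have $r$ continuous derivatives. Fix $\Theta_\pm>0$, and let $s,t$ be the admissible solutions of (2.2). Then*

$$P\{s f_n/k\le f\le t f_n/k\text{ on }J\}=e^{-\Theta}+O\big(d^2/n+d\,(k/n)^r\big).$$

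To describe the effect of the bias, let $q=1/(f\circ F^{-1})$ and define, on $F(J)$,

$$g=(\tfrac12-\alpha)\frac{q'}{q}\quad(r=1),\qquad g=-\frac{q''}{24q}\quad(r=2).$$

Put

$$\beta_n=\sqrt k\,(k/n)^r,\qquad \mu_n=\sqrt k\,\sup_J|\tilde f_n/f-1|,\qquad M_n=\sup_J|Q_n| .$$

For large $k$ we use the following condition.

**(G)** The maximum of $|g|$ on $F(J)$ is attained at a single point $v_0$. Either $v_0$ is interior and $g''(v_0)\ne0$, or $v_0$ is an endpoint and $g'(v_0)\ne0$.

In the first case put $\nu=2$, $\mathcal Y=\mathbb R$ and $c_\nu=1$. In the second put $\nu=1$, $\mathcal Y=[0,\infty)$ and $c_\nu=(2\pi)^{-1/2}$. The number of windows that compete for the maximum is measured by

$$\tau_n=\frac nk\,\big(|g^{(\nu)}(v_0)|\,\beta_n\big)^{-1/\nu}.$$

Let $S$ be the Slepian process, that is, the continuous centred stationary Gaussian process with covariance $(1-|u|)_+$.

**Theorem 3.** *Let $f$ have $r+2$ continuous derivatives.*

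*(a) If $k=o((\log n)^3)$ and $s_n$ is the admissible solution of $L\lambda_-(s_n)=e^{-y}$, then*

$$P\{M_n\le\sqrt k\,(k/s_n-1)\}\to\exp(-e^{-y}).$$

*(b) If $(\log n)^3/k\to\rho<\infty$ and $a_n\beta_n\to\zeta<\infty$, then*

$$P\{a_n(M_n-b_n)\le y\}\to\exp\Big\{-2e^{-y}\cosh(\tfrac43\sqrt{2\rho})\,\frac1p\int_{F(J)}\cosh(\zeta g(v))\,dv\Big\}.$$

*(c) If (G) holds, $a_n\beta_n\to\infty$ and $\tau_n\to\infty$, then, with $a_n^*=(2\log\tau_n)^{1/2}$,*

$$P\{a_n^*(M_n-\mu_n-a_n^*)-(1-1/\nu)\log a_n^*\le y\}\to\exp(-c_\nu e^{-y}).$$

*(d) If (G) holds and $\tau_n\to\tau\in[0,\infty)$, then $M_n-\mu_n$ converges in distribution to*

$$\sup_{u\in\mathcal Y}\{S(u)-|u/\tau|^\nu/\nu\}.$$

*For $\tau=0$ the limit is standard normal.*

Under (G), every sequence $k=o(n)$ has a subsequence that falls in one of the four cases. The integral in (b) is the effect of a small drift, already present in Theorem A.1 of Bickel and Rosenblatt (1973). Cases (c) and (d) lie outside the range of that theorem.

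## III. Proofs

We first estimate the probability of (2.1) for a Poisson process of complex intensity, and then fix the sample size by Fourier inversion. The block recursion is related to Haiman's (2000) method for 1-dependent sequences. The inversion is a form of analytic depoissonization (Jacquet and Szpankowski, 1998). Gaussian approximation is used only when $k\ge n^{3/5}$.

We need four known results.

**Proposition 1** (Mecke; Harris; see Last and Penrose, 2017). *Let $N$ be a unit-rate Poisson process. For $u\ge0$, $E\sum_{x\in N}u(x,N)=\int E\,u(x,N\cup\{x\})\,dx$. If $U$ and $V$ are bounded functionals of $N$, one increasing and one decreasing, then $E(UV)\le EU\,EV$.*

**Proposition 2** (ballot theorem; see Feller, 1968). *If $n_1$ votes for one candidate and $n_2$ for another are counted in random order, the first is never behind with probability $(n_1+1-n_2)_+/(n_1+1)$.*

**Proposition 3** (Komlós, Major and Tusnády, 1975). *On a suitable probability space there are Brownian bridges $B_n^0$ such that $\sup_x|nF_n(x)-nF(x)-\sqrt n\,B_n^0(F(x))|=O_P(\log n)$.*

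**Proposition 4** (Slepian, 1961; Bickel and Rosenblatt, 1973, Theorem A.1). *Let $\varphi$ be the standard normal density.*

*(i) $P(\sup_{[0,1]}S>u)\le Cu\varphi(u)$ for $u\ge1$.*

*(ii) If $w,u,u'\to\infty$, $wu\varphi(u)\to\theta$ and $wu'\varphi(u')\to\theta'$, then $P(-u'\le S\le u\text{ on }[0,w])\to e^{-\theta-\theta'}$. Either barrier may be omitted, together with its term in the limit.*

The variables $\xi_j=nF(Y_j)$ are the order statistics of $n$ uniform points on $[0,n]$. Put $D_j=\xi_{j+k}-\xi_j$. Then $k\bar f_n/f_n=D_A$, so (2.1) says that $s\le D_{A_n(x)}\le t$ for all $x\in J$.

Let $I$ be the closure of $nF(J)$, an interval of length $L$. Almost surely, every window $[\xi_j,\xi_{j+k}]$ contained in $I$ is used by some $x\in J$, namely $x=Y_{j+k_-}$. Every window that is used meets $I$.

Write $N(V)$ for the number of points in $V$, and $\mathsf P,\mathsf E$ for the law of a unit-rate Poisson process on $\mathbb R$. If an event $H$ is determined by the points in a set $V\subset[0,n]$ with $|V|\le n/2$, then

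$$P(H)\le C\,\mathsf P(H),\tag{3.1}$$

because the likelihood ratio $\pi_{n-N(V)}(n-|V|)/\pi_n(n)$ is bounded.

Call admissible levels *central* if $1/T\le\Theta_\pm\le\log T$. In Lemmas 1–3 and the proof of Theorem 1, all constants are absolute and $T$ is sufficiently large.

**Lemma 1.** *On the admissible ranges, $\lambda_-$ increases and $\lambda_+$ decreases, and each of $\Theta_\pm$ takes every value in $[0,cT]$. The derivative of $\log\lambda_\pm$ with respect to the logarithm of the level is at most $\delta_\pm$ in absolute value. For central levels,*

$$c\,s\log T\le\delta_-^2\le Ck\log T,\qquad t\asymp\kappa,\qquad \delta_+^2\asymp\kappa\log T.\tag{3.2}$$

*Proof.* We have $\lambda_-=\pi_k(s)\delta_-/(k+1)$ and $\lambda_+=\pi_{k-1}(t)\delta_+/t$. The two logarithmic derivatives are $\delta_--(k+1)/\delta_-$ and $-\delta_++(k-1)/\delta_+$. This proves the monotonicity and the derivative bound.

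By Stirling's formula, $\pi_j(x)\asymp(j+1)^{-1/2}\exp\{-\int_j^x(1-j/u)\,du\}$. For $\pi_k(s)$ the integral lies between $(k-s)^2/(2k)$ and $(k-s)^2/(2s)$. Hence

$$c\,e^{-\delta_-^2/(2s)}\le k\lambda_-\le Ce^{-\delta_-^2/(3k)}.$$

For $\pi_{k-1}(t)$ the integral lies between $y/2$ and $y$, where $y=\delta_+^2/t$. Also $\max(k-1,y)\le t\le2k+4y$, and $y\ge1/2$ if $k\ge2$. Hence

$$c\,e^{-y}\le k\lambda_+\le Ce^{-y/3}.$$

This also holds for $k=1$, where $\lambda_+=e^{-y}$. At the inner ends of the admissible ranges these bounds give $k\lambda_\pm\ge c$. For central levels, $T^{-2}\le k\lambda_\pm\le T^{-1}\log T$, and (3.2) follows. ∎

Fix central levels. Divide $I$ into blocks $B_1,\dots,B_m$, open on the left, of common length $\ell\asymp\kappa$ with $\ell\ge\max(s,t)$. Then $m\ge cT/\log T$. Put

$$\varepsilon=\Theta/m=\ell(\lambda_-+\lambda_+).$$

Call $x$ *crowded* if $N(x-s,x]>k$, *sparse* if $N(x-t,x]<k$, and *bad* in either case. Let $E_j$ be the event that $B_j$ contains a bad point. It depends only on the points in $B_{j-1}\cup B_j$. Put $G=E_3^c\cap\dots\cap E_m^c$.

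For a bounded functional $U$ of the points in a bounded set $V$, and for complex $z$, define

$$\mathsf E_zU=e^{-(z-1)|V|}\,\mathsf E[z^{N(V)}U].$$

This does not depend on the choice of $V$. It is entire in $z$, and for $z>0$ it is the expectation under intensity $z$. It factorizes over disjoint sets, and

$$|\mathsf E_zU|\le e^{|V|\theta^2/2}\,\mathsf E|U|\qquad(z=e^{i\theta}).\tag{3.3}$$

Write $\mathsf P_z(H)=\mathsf E_z1_H$ and $\Theta(z)=Lz\{\lambda_-(zs)+\lambda_+(zt)\}$.

**Lemma 2.** *Under $\mathsf P$, any interval of length $\ell$ contains a bad point with probability $O(\varepsilon)$. If $z=e^{i\theta}$ and $\ell\theta^2\le1$, then*

$$\mathsf P_z(E_{j-1}^c\cap E_j)=\Theta(z)/m+O(\varepsilon^2).$$

*Proof.* Call $x$ a *crowded start* if it is crowded and no point of $[x-s,x)$ is crowded. Define a *sparse start* in the same way, with $t$ in place of $s$.

A crowded start at $x$ requires a point at $x$, exactly $k$ points in $(x-s,x)$, and

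$$N(x-s-u,x-s]\le N(x-u,x)\qquad(0<u\le s).$$

By Propositions 1 and 2, crowded starts have intensity

$$\pi_k(s)\sum_l\pi_l(s)\frac{(k+1-l)_+}{k+1}=\lambda_-(s)+R_-(s),\qquad R_-(s)=\frac{\pi_k(s)}{k+1}\sum_{l\ge1}l\,\pi_{k+1+l}(s).$$

A sparse start at $x$ requires a point at $x-t$, exactly $k-1$ points in $(x-t,x]$, and $N(x-t-u,x-t)\ge N(x-u,x]$ for $0<u\le t$. Its intensity is

$$\pi_{k-1}(t)\sum_l\pi_l(t)\frac{(l+2-k)_+}{l+1}=\lambda_+(t)+R_+(t),\qquad R_+(t)=\frac{\pi_{k-1}(t)}{t}\sum_{l=1}^{k-1}l\,\pi_{k-1-l}(t).$$

These identities hold for all $s,t>0$. For central levels, use

$$\pi_{k+1+l}(s)\le\pi_{k+1}(s)\Big(\frac s{k+1}\Big)^l,\qquad \pi_{k-1-l}(t)\le\pi_{k-1}(t)\Big(\frac{k-1}t\Big)^l$$

to obtain

$$R_-\le\frac{s^2(k+1)}{\delta_-^4}\lambda_-^2\le s\lambda_-^2,\qquad R_+\le\frac{t^2(k-1)}{\delta_+^4}\lambda_+^2\le t\lambda_+^2.\tag{3.4}$$

Let $\eta$ be the probability that $(0,s]$ contains a crowded point. Kolmogorov's inequality and (3.2) give $\eta\le Cs/\delta_-^2\le1/2$. Suppose that $(0,s]$ contains such a point. Then either $(-2s,-s]$ contains one too, which is an independent event, or $(-s,s]$ contains a crowded start. Therefore $\eta\le\eta^2+2s(\lambda_-+R_-)$, and so

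$$\eta\le Cs\lambda_-.\tag{3.5}$$

In the same way, an interval of length $t$ contains a sparse point with probability at most $Ct\lambda_+$. The first assertion follows by a union bound.

Let $W$ count the starts of both types in $B_j$. Let $W'$ count those that are preceded by a bad point in $B_{j-1}\cup B_j$. On $E_{j-1}^c\cap E_j$ the first bad point of $B_j$ is a start. Hence, almost surely,

$$0\le W-1_{E_{j-1}^c\cap E_j}\le W'.$$

We show that $\mathsf EW'=O(\varepsilon^2)$, arguing for crowded starts. Sparse starts are handled by reversing the monotonicities.

First suppose that a crowded start at $x$ is preceded by a crowded point. That point lies in $[x-2\ell,x-s)$. Apply Mecke's formula and condition on the points in $(x-s,x)$. The start condition is decreasing in the points to the left of $x-s$. The existence of the earlier crowded point is increasing in those points and depends on no others. By Harris's inequality, the expected number of such starts is at most $\ell(\lambda_-+R_-)\cdot C\varepsilon=O(\varepsilon^2)$.

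Next suppose that the preceding point is sparse. Cover $B_j$ by at most $\ell/s+1$ intervals of length $s$. Each holds at most one crowded start. So the number of crowded starts is at most the number of these intervals that contain a crowded point. This is an increasing functional, with mean $O(\varepsilon)$ by (3.5). The existence of a sparse point in $B_{j-1}\cup B_j$ is a decreasing event of probability $O(\varepsilon)$. Harris's inequality again gives $O(\varepsilon^2)$.

Finally, by scaling for $z>0$ and then by analytic continuation,

$$\mathsf E_zW=\Theta(z)/m+\ell z\{R_-(zs)+R_+(zt)\}.$$

For $z=e^{i\theta}$ and $0<x\le\ell$ we have $|\pi_l(zx)|\le e^{\ell\theta^2/2}\pi_l(x)$. The last term is thus $O(\varepsilon^2)$ by (3.4). Since $W$ and $E_{j-1}^c\cap E_j$ depend on three blocks, (3.3) completes the proof. ∎

**Lemma 3.** *Let $z=e^{i\theta}$ with $|\theta|\le\pi$. If $\ell\theta^2\le1$, then*

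$$\mathsf P_z(G)=\exp\{-\Theta(z)+O(\varepsilon(1+\Theta))\}.\tag{3.6}$$

*If $\ell\theta^2>1$, then*

$$\big|\mathsf E[1_G\,z^{N[0,n]}]\big|\le Ce^{-cm}\,e^{-(n-L+\ell)\theta^2/5}.\tag{3.7}$$

*Proof.* Let $G_j=E_3^c\cap\dots\cap E_j^c$, taken to be the sure event for $j\le2$, and let $\Gamma_j=\mathsf P_z(G_j)$. Put $C_3=E_3$ and $C_j=E_{j-1}^c\cap E_j$ for $j\ge4$. For $j\ge3$,

$$1_{G_{j-1}}-1_{G_j}=1_{C_j}1_{G_{j-3}}-1_{C_j}\,(1_{G_{j-3}}-1_{G_{j-2}}).$$

Iterate this identity. Since $C_j$ and $G_{j-3}$ depend on disjoint sets,

$$\Gamma_{j-1}-\Gamma_j=\sum_{l\ge0,\ j-2l\ge3}(-1)^l\,\mathsf P_z(C_j\cap C_{j-2}\cap\dots\cap C_{j-2l})\,\Gamma_{j-2l-3}.\tag{3.8}$$

The events $E_j,E_{j-2},\dots$ are independent under $\mathsf P$. By (3.3) and Lemma 2, the $l$th coefficient in (3.8) has modulus at most $(C\varepsilon)^{l+1}$.

Suppose that $|\Gamma_l/\Gamma_{l-1}-1|\le1/2$ for all $l<j$. Then $|\Gamma_{j-u}|\le2^{u-1}|\Gamma_{j-1}|$ for $u\ge1$, and (3.8) gives $\Gamma_j/\Gamma_{j-1}=1+O(\varepsilon)$. As $\varepsilon$ is small, this holds for all $j$ by induction. Inserting it in (3.8) gives

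$$\Gamma_j/\Gamma_{j-1}=1-\mathsf P_z(C_j)+O(\varepsilon^2).$$

Multiply over $j$ and use Lemma 2, noting that $\Theta(z)/m=O(\varepsilon)$. This proves (3.6).

For (3.7), use $1-\cos\theta\ge\theta^2/5$. The event $G$ does not involve $[0,n]\setminus(B_2\cup\dots\cup B_m)$, and this set contributes the factor $e^{-(n-L+\ell)\theta^2/5}$. Now condition on all blocks except those $B_{4l}$ with $4l<m$. The conditional expectation factorizes, and the factor belonging to $B_{4l}$ has modulus at most

$$e^{-1/5}+\mathsf P(E_{4l}\cup E_{4l+1}\mid\text{the points in }B_{4l-1}\cup B_{4l+1}).$$

These bounds are independent for different $l$, and their means are at most $e^{-1/5}+C\varepsilon$. ∎

In the next three lemmas, $J$, $k$ and $f$ are as described before Theorem 2, and constants may depend on $f$, $J$ and $\alpha$. Put

$$Z_n=\sqrt k\,(f_n/\bar f_n-1)=\sqrt k\,(k/D_A-1).$$

Let $\omega_n$ be the modulus of continuity of $q$ near $F(J)$, evaluated at $\kappa/n$.

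**Lemma 4.** *With probability $1-O(T^{-2})$, $f_n$ is defined throughout $J$ and, uniformly on $J$,*

$$|\xi_A-nF(x)+k_-|+|\xi_{A+k}-nF(x)-k_+|\le Cd,\tag{3.9}$$

$$\bar f_n/f=1+O(\omega_n),\qquad \bar f_n/\tilde f_n=1+O(\omega_n\min(1,d/k)),\tag{3.10}$$

$$\hat Q_n=(1+O(\omega_n))Z_n+O(\omega_na_n).\tag{3.11}$$

*Proof.* Let $w=C_1\kappa$ with $C_1$ large. Cover the $w$-neighbourhood of $I$ by $O(T)$ intervals of length $w$. Apply Bernstein's maximal inequality for the Poisson process on each, and use (3.1). With the stated probability, $|N(V)-|V||\le16(w\log T)^{1/2}$ for every interval $V$ of length at most $w$ in this neighbourhood. In particular, intervals of length $w$ hold more than $k$ points. Since $N(\xi_A,nF(x)]=k_-$ and $N(nF(x),\xi_{A+k}]=k_+$, (3.9) follows.

The quantities $1/\bar f_n(x)$ and $1/\tilde f_n(x)$ are the averages of $q$ over $[\xi_A/n,\xi_{A+k}/n]$ and $[F(x)-k_-/n,F(x)+k_+/n]$. Both intervals lie within $C\kappa/n$ of $F(x)$. By (3.9), the uniform laws on them are at total variation distance $O(\min(1,d/k))$. This gives (3.10).

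Finally, $\hat Q_n=(\bar f_n/f)\{Z_n+\sqrt k\,(1-\tilde f_n/\bar f_n)\}$ and $\sqrt k\min(1,d/k)\le Ca_n$, which gives (3.11). ∎

**Lemma 5.** *Let $u=b_n+(y+o(1))/a_n$ and $\epsilon=u/\sqrt k$. Put $s=k/(1+\epsilon)$ and $t=k/(1-\epsilon)$, with $t=\infty$ if $\epsilon\ge1$. For large $n$ these levels are admissible, and $\{\sup_J|Z_n|\le u\}=\Omega(s,t)$. Suppose that $(\log n)^3/k\to\rho$. If $\rho<\infty$, then*

$$\Theta_\mp\to\exp\{-y\pm\tfrac43\sqrt{2\rho}\}.$$

*If $\rho=\infty$, then $\Theta_-\to\infty$ and $\limsup\Theta_+\le e^{-y}$.*

*Proof.* The identity of the events is immediate. Admissibility follows from $k-s\ge\min(u\sqrt k,k)/2$ and $t-k\ge u\sqrt k$.

Let $\Psi(\epsilon)=\int_0^\epsilon x(1+x)^{-2}dx$. By Stirling's formula there are $\gamma_k\in[1/2,1]$, tending to $1$ as $k\to\infty$, such that

$$\Theta_-=\frac{\gamma_kT(u+O(1))}{\sqrt{2\pi}\,(1+\epsilon)}e^{-k\Psi(\epsilon)},\qquad \Theta_+=\frac{\gamma_kT(u+O(1))(1-\epsilon)}{\sqrt{2\pi}}e^{-k\Psi(-\epsilon)},$$

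the second formula holding for $\epsilon<1$. The choice of $b_n$ gives $Tu\varphi(u)\to e^{-y}$.

If $\rho<\infty$, then $u^3/\sqrt k\to2\sqrt{2\rho}$ and

$$k\Psi(\pm\epsilon)=u^2/2\mp\tfrac23u^3/\sqrt k+O(u^4/k).$$

This proves the first claim.

If $\rho=\infty$, then $u^2\epsilon\to\infty$. The inequality $\epsilon^2/2-\Psi(\epsilon)\ge\epsilon^3/(3+3\epsilon)$ gives

$$\Theta_-\ge\frac{c}{1+\epsilon}\exp\Big\{\frac{u^2\epsilon}{3+3\epsilon}\Big\}\to\infty,$$

as one sees by treating $\epsilon\le1$ and $1<\epsilon\le u$ separately. The bound on $\Theta_+$ follows from $\Psi(-\epsilon)\ge\epsilon^2/2$. ∎

**Lemma 6.** *Let $f$ have $r+2$ continuous derivatives, and let $k\ge n^{3/5}$. Define $g_n$ by $g_n(F(x))=(n/k)^r(\tilde f_n(x)/f(x)-1)$. Then $g_n\to g$ in $C^2(F(J))$. On a suitable probability space there are copies $S_n$ of $S$ such that*

$$M_n=\sup_{v\in F(J)}|S_n(nv/k)+\beta_ng_n(v)|+o_P(1/a_n).\tag{3.12}$$

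*Proof.* With $v=F(x)$,

$$1/\tilde f_n(x)=\int_{-k_-/k}^{k_+/k}q(v+uk/n)\,du.\tag{3.13}$$

Apply Taylor's formula to $q$, $q'$ and $q''$ under the integral. The first-order coefficient is $(k_+-k_-)/(2k)$, which tends to $\alpha-\frac12$. If $\alpha=1/2$, the first-order term is $O(1/n)=o((k/n)^2)$, and the second-order coefficient tends to $1/24$. This proves the convergence of $g_n$.

Since $N(\xi_A,\xi_{A+k}]=k$, Proposition 3 gives

$$k-D_A=\sqrt n\,\{B_n^0(\xi_{A+k}/n)-B_n^0(\xi_A/n)\}+O_P(\log n).$$

Write $B_n^0(v)=W_n(v)-vW_n(1)$, with $W_n$ a two-sided Brownian motion, and set

$$S_n(u)=\sqrt{n/k}\,\{W_n((ku+k_+)/n)-W_n((ku-k_-)/n)\}.$$

By (3.9) and Lévy's modulus of continuity, uniformly on $J$,

$$Z_n(x)=S_n(nF(x)/k)+O_P\big(k^{-1/4}\log n+(k/n)^{1/2}\big).$$

Also $\sup_J|Z_n|=O_P(a_n)$ and $\omega_n=O(k/n)$. Now use (3.11) and the identity $Q_n=\hat Q_n+\beta_n\,g_n\circ F$. All the errors are $o_P(1/a_n)$. ∎

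*Proof of Theorem 1.* Let the levels first be central.

*Step 1: reduction to $G$.* Let $H$ be the event that some $x$ within $3\ell$ of an endpoint of $I$ is crowded or sparse, the interval witnessing this being contained in $[0,n]$. By (3.1) and Lemma 2, $P(H)=O(\varepsilon)$. We claim that $\Omega(s,t)$ and $G$ coincide outside $H$.

A used window with $D_j<s$ or $D_j>t$ produces a bad point within $2\ell$ of $I$, witnessed inside $[0,n]$. Outside $H$ this point lies in $B_3\cup\dots\cup B_m$, so $G$ fails.

Conversely, let $x\in B_3\cup\dots\cup B_m$ be bad. If $x$ is crowded, some window inside $I$ has $D_j<s$. If $x$ is sparse and $H$ does not occur, then $x\notin B_m$, and each of $B_1$ and $B_m$ holds at least $k$ points. The window that begins at the last point not exceeding $x-t$ then lies in $I$ and has $D_j>t$. Hence

$$P(\Omega(s,t))=P(G)+O(\Theta/m).\tag{3.14}$$

*Step 2: inversion.* Conditioning the Poisson process on $N[0,n]=n$ gives

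$$P(G)=\frac1{2\pi\,\pi_n(n)}\int_{-\pi}^{\pi}\phi(\theta)\,\mathsf P_{e^{i\theta}}(G)\,d\theta,\qquad \phi(\theta)=e^{n(e^{i\theta}-1-i\theta)}.\tag{3.15}$$

The integrand equals $e^{-in\theta}\,\mathsf E[1_Ge^{i\theta N[0,n]}]$, and $\pi_n(n)\asymp n^{-1/2}$. Since $n/(n-L+\ell)\le m$, (3.7) shows that the range $\ell\theta^2>1$ contributes $O(\sqrt m\,e^{-cm})=O(1/m)$.

*Step 3: expansion for $\ell\theta^2\le1$.* Put $(v_-,\sigma_-)=(s,\delta_-)$ and $(v_+,\sigma_+)=(t,-\delta_+)$. Directly from the definitions, for $z=e^{i\theta}$,

$$\Theta(z)=\sum_\pm\Theta_\pm\,e^{i\sigma_\pm\theta}\,e^{-v_\pm(z-1-i\theta)}\Big(1-\frac{v_\pm(z-1)}{\sigma_\pm}\Big).$$

By (3.2), $|\sigma_\pm|\le Cd$ and $v_\pm/|\sigma_\pm|\le C(\ell/\log T)^{1/2}$. Define

$$\chi_1=\sum_\pm\Theta_\pm(\sigma_\pm-v_\pm/\sigma_\pm),\qquad\chi_2=\sum_\pm\Theta_\pm\sigma_\pm^2 .$$

Then $\chi_2-\chi_1^2=\Delta+O(\Theta^2\ell)$, and $w=\Theta(z)-\Theta$ satisfies

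$$w=i\chi_1\theta+\sum_\pm\Theta_\pm(e^{i\sigma_\pm\theta}-1-i\sigma_\pm\theta)+O(\Theta\ell\theta^2).$$

It follows that $|w|\le C\Theta d|\theta|$ and $|w-i\chi_1\theta|\le C\Theta d^2\theta^2$. In particular $|\mathrm{Re}\,w|\le n\theta^2/10$, because $\Theta d^2/n\le C(\log T)^3/T$. Taylor's formula now gives

$$e^{-w}=1-i\chi_1\theta+\tfrac12(\chi_2-\chi_1^2)\theta^2+O\big((1+\Theta)^3(\ell\theta^2+d^3|\theta|^3)\,e^{n\theta^2/10}\big).\tag{3.16}$$

We have $|\phi|\le e^{-n\theta^2/5}$ and $|\phi-e^{-n\theta^2/2}|\le n|\theta|^3e^{-n\theta^2/5}$. So the complex measure $\phi\,d\theta/(2\pi\,\pi_n(n))$ on $[-\pi,\pi]$ has mass $1$, first moment $O(1/n)$, and second moment $1/n+O(n^{-3/2})$. The polynomial in (3.16) is $O(1+n\theta^2)$, so its integral over $\ell\theta^2>1$ is $O(e^{-cm})$.

Insert (3.6) and (3.16) in (3.15). Each of $\ell/n$, $d/n$ and $d^3n^{-3/2}$ is $O(1/m)$, and $e^{-\Theta}(1+\Theta)^3$ is bounded. Hence

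$$P(G)=e^{-\Theta}\Big(1+\frac\Delta{2n}\Big)+O(1/m).$$

Together with (3.14) and $1/m\asymp\kappa/L$, this proves (2.4).

*Step 4: the other assertions.* For central levels, (2.3) follows from (2.4), since $e^{-\Theta}|\Delta|\le Cd^2$ and $\Theta\le2\log T$.

Let $s_1,t_1$ be the levels with $\Theta_\pm=1/T$. Then $P(\Omega(s_1,t_1)^c)=O(d^2/L)$. Replacing a level with $\Theta_\pm<1/T$ by $s_1$ or $t_1$ therefore changes both $P(\Omega(s,t))$ and $e^{-\Theta}$ by $O(d^2/L)$. If $\Theta_-$ or $\Theta_+$ exceeds $\log T$, relax that level until equality holds. This enlarges the event, and shows that both $P(\Omega(s,t))$ and $e^{-\Theta}$ are $O(d^2/L)$. Thus (2.3) holds for all admissible levels.

For fixed $\Theta_\pm\in(0,1)$, all three terms of $\Delta$ are positive, and (3.2) gives $\Delta\asymp\kappa\log T$. For fixed $p$, the error in (2.4) is $O(\kappa/n)$. This proves the last assertion. ∎

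*Proof of Theorem 2.* The function $q$ inherits the condition on the modulus of continuity. Since $\kappa/n\le C(\log T)/T$, we get $\omega_na_n^2\to0$. By (3.11), apart from an event of vanishing probability, $\{\sup_J|\hat Q_n|\le b_n+y/a_n\}$ lies between two events of the form $\{\sup_J|Z_n|\le b_n+(y+o(1))/a_n\}$. Lemma 5 and (2.3) give (2.5). The equivalence follows by passing to subsequences along which $(\log n)^3/k$ converges in $[0,\infty]$. ∎

*Proof of the Corollary.* Here $\omega_n=O(\kappa/n)$, so (3.10) gives $\bar f_n/\tilde f_n=1+O(d/n)$. By (3.13), $\tilde f_n/f=1+O(1/n+(k/n)^r)$. Hence, with probability $1-O(T^{-2})$,

$$kf/f_n=D_A\,(1+O(\eta_n)),\qquad\eta_n=d/n+(k/n)^r.\tag{3.17}$$

We may assume that $d\eta_n$ is smaller than a suitable constant, since otherwise there is nothing to prove. By Lemma 1, multiplying a level by $1+O(\eta_n)$ then multiplies $\Theta_\pm$ by $1+O(d\eta_n)$. Apply (2.3) to the two perturbed pairs of levels. ∎

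*Proof of Theorem 3.* (a) Here $d\eta_n\to0$. The preceding argument, with $t=\infty$, shows that

$$P\{\sup_JQ_n\le u_n\}\to\exp(-e^{-y}),\qquad u_n=\sqrt k\,(k/s_n-1).$$

Fix $y'$. By Lemma 5, $\Theta_-\to\infty$ at the level belonging to $b_n+y'/a_n$. Hence $u_n>b_n+y'/a_n$ eventually. By (3.17), Lemma 5 and (2.3),

$$\limsup P\{\inf_JQ_n<-b_n-y'/a_n\}\le e^{-y'}.$$

Letting $y'\to\infty$ proves (a).

(b) If $\zeta=0$, then $\sup_J|Q_n-\hat Q_n|=O(\beta_n+\sqrt k/n)=o(1/a_n)$, and Theorem 2 applies.

In all remaining cases $a_n\beta_n$ is bounded away from zero. Hence $k\ge n^{3/5}$ eventually, $\rho=0$, and Lemma 6 applies.

We use the following standard extension of Proposition 4. Let $w,u\to\infty$ with $wu\varphi(u)\to\theta$. Let $\psi_n^\pm\to\psi^\pm$ uniformly on a compact interval $K$, with continuous limits. Then

$$P\{\pm S(wx)\le u+\psi_n^\pm(x)/u\text{ for all }x\in K\}\to\exp\Big\{-\theta\int_K(e^{-\psi^+}+e^{-\psi^-})\Big\},\tag{3.18}$$

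and either barrier may be omitted. To prove this, split $K$ into finitely many short intervals and bound $\psi^\pm$ above and below by constants on each. Between neighbouring intervals delete one unit of the time of $S$. The deleted pieces are negligible by Proposition 4(i), and the remaining pieces are independent. Apply Proposition 4(ii) to each and let the mesh tend to zero.

Taking $w=n/k$, $K=F(J)$, $\theta=e^{-y}/p$ and $\psi^\pm=\mp\zeta g$ in (3.18) completes (b).

(c) By the symmetry of $S$ we may assume that $g(v_0)>0$. Let $v_n$ maximize $g_n$ on $F(J)$. By Lemma 6 and (G), $v_n\to v_0$ and $\mu_n=\beta_ng_n(v_n)$ for large $n$. If $\nu=1$, then $v_n=v_0$ eventually. Use the variable $\xi=n(v-v_n)/k$, reversing its sign if $v_0$ is the right endpoint, and put

$$U_n^\pm(\xi)=\beta_n\{g_n(v_n)\mp g_n(v)\}.$$

By stationarity and reversibility of $S$, the supremum in (3.12), minus $\mu_n$, has the law of

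$$\max_\pm\,\sup_\xi\{\pm S(\xi)-U_n^\pm(\xi)\}.\tag{3.19}$$

Condition (G) and the $C^2$ convergence of $g_n$ give, on the whole range of $\xi$,

$$U_n^+(\xi)\ge c|\xi/\tau_n|^\nu,\qquad U_n^-(\xi)\ge c(\beta_n+|\xi/\tau_n|^\nu).\tag{3.20}$$

They also give

$$U_n^+(\xi)=(1+o(1))\,|\xi/\tau_n|^\nu/\nu\tag{3.21}$$

uniformly on any range where $k\xi/n\to0$.

Since $a_n\beta_n\to\infty$, we have $a_n^*=O(a_n)$, so the error in (3.12) is $o_P(1/a_n^*)$. Also $a_n^*\beta_n\to\infty$. Indeed, $a_n^*\ge ca_n$ when $\beta_n\le1$, and $a_n^*\to\infty$ in any case. Put

$$u=a_n^*+\frac{(1-1/\nu)\log a_n^*+y}{a_n^*},\qquad w=\tau_n(a_n^*)^{-1/\nu}.$$

Then $w\to\infty$, $kw/n\to0$ and $wu\varphi(u)\to(2\pi)^{-1/2}e^{-y}$. By (3.18) and (3.21), the probability that $S-U_n^+\le u$ on $|\xi|\le Rw$ tends to

$$\exp\Big\{-\frac{e^{-y}}{\sqrt{2\pi}}\int_{\mathcal Y\cap[-R,R]}e^{-|x|^\nu/\nu}\,dx\Big\}.$$

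For $x\ge0$ and large $u$ we have $(u+x)\varphi(u+x)\le u\varphi(u)e^{-ux/2}$. Sum Proposition 4(i) over unit intervals and use (3.20). The probability that $S-U_n^+>u$ somewhere on $|\xi|>Rw$ is at most $C\int_{R/2}^\infty e^{-cx^\nu}dx$. The probability that $-S-U_n^->u$ anywhere is at most $Ce^{-ca_n^*\beta_n}$, which tends to zero. Letting $R\to\infty$ proves (c).

(d) Now $\beta_n\to\infty$, and (3.19)–(3.21) remain valid. Almost surely $S$ is continuous and $S(\xi)/|\xi|\to0$ as $|\xi|\to\infty$. By (3.20), the term of (3.19) with the minus sign tends to $-\infty$, and the other supremum is attained in a random bounded interval that does not depend on $n$. If $\tau>0$, (3.21) gives the stated limit. If $\tau=0$, (3.20) and $U_n^+(0)=0$ show that the supremum tends to $S(0)$. ∎

*Remark 1.* The choice $k\asymp n^{2r/(2r+1)}$ balances squared bias and variance. The choice $k\asymp n^{2r/(2r+1)}(\log n)^{1/(2r+1)}$ balances the two errors in the supremum norm. Neither is undersmoothed, and under (G) both fall in Theorem 3(c). The transition to (d) occurs at $k\asymp n^{(2r+2\nu)/(2r+2\nu+1)}$.

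*Remark 2.* Theorem 1 involves $F$ only through $p$. For $J=\mathbb R$ it gives a distribution-free test of fit, with a level error bounded uniformly in $k$. In contrast, the constants in Theorem 3(c) and (d) depend on $f$. Those results describe the error of $f_n$, but do not by themselves give a computable band. We have not treated degenerate or multiple maxima of $|g|$.

## IV. Hazard Rate Estimation

Suppose now that $F(b)<1$. As in LVR, estimate $h=f/(1-F)$ by $h_n=f_n/(1-F_n)$.

**Theorem 4.** *Under the corresponding assumptions, all four parts of Theorem 3 hold, with the same constants, when $M_n$ is replaced by $\sup_J\sqrt k\,|h_n/h-1|$. Under the assumptions of the Corollary, if $d\,(k/n)^r\to0$, then*

$$P\{s h_n/k\le h\le t h_n/k\text{ on }J\}\to e^{-\Theta}.$$

*Proof.* Uniformly on $J$,

$$\frac{h_n}{h}=\frac{f_n}{f}\cdot\frac{1-F}{1-F_n}=\frac{f_n}{f}\,\big(1+O_P(n^{-1/2})\big).$$

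Thus (3.17) holds in probability for $kh/h_n$, with $\eta_n+n^{-1/2}$ in place of $\eta_n$. Since $d^2/n\to0$, the proofs of the Corollary and of Theorem 3(a) give the same limits as before.

In cases (b)–(d), $M_n=O_P(a_n+\sqrt k)$. The two maximal deviations therefore differ by $O_P((a_n+\sqrt k)/\sqrt n)$, which is $o_P(1/a_n)$. ∎

## References

Alm, S.E.: On the distribution of the scan statistic of a Poisson process. In: *Probability and Mathematical Statistics, Essays in Honour of Carl-Gustav Esseen*. Uppsala (1983)

Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095 (1973)

Chernozhukov, V., Chetverikov, D., Kato, K.: Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42**, 1787–1818 (2014)

Fang, X., Siegmund, D.: Poisson approximation for two scan statistics with rates of convergence. *Ann. Appl. Probab.* **26**, 2384–2418 (2016)

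Feller, W.: *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. New York: Wiley (1968)

Haiman, G.: Estimating the distributions of scan statistics with high precision. *Extremes* **3**, 349–361 (2000)

Hall, P.: On convergence rates of suprema. *Probab. Theory Related Fields* **89**, 447–455 (1991)

Jacquet, P., Szpankowski, W.: Analytical depoissonization and its applications. *Theoret. Comput. Sci.* **201**, 1–62 (1998)

Janson, S.: Bounds on the distributions of extremal values of a scanning process. *Stochastic Process. Appl.* **18**, 313–328 (1984)

Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **32**, 111–131 (1975)

Konakov, V.D., Piterbarg, V.I.: On the convergence rate of maximal deviation distribution for kernel regression estimates. *J. Multivariate Anal.* **15**, 279–294 (1984)

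Last, G., Penrose, M.: *Lectures on the Poisson Process*. Cambridge: Cambridge University Press (2017)

Liu, R.Y., Van Ryzin, J.: The limiting distribution of the maximal deviation of a density estimate and a hazard rate estimate. [LVR]

Mack, Y.P.: On a goodness-of-fit problem of some nonparametric density estimates. *Scand. J. Statist.* **9**, 179–182 (1982)

Mijatović, A., Vysotsky, V.: On the weak limit law of the maximal uniform $k$-spacing. *Adv. Appl. Probab.* **48A**, 235–238 (2016)

Roos, M.: Compound Poisson approximations for the numbers of extreme spacings. *Adv. Appl. Probab.* **25**, 847–874 (1993)

Slepian, D.: First passage time for a particular Gaussian process. *Ann. Math. Statist.* **32**, 610–612 (1961)

Van Ryzin, J.: A histogram method of density estimation. *Comm. Statist.* **2**, 493–506 (1973)
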